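\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

Partial differential equations/Optimal control\bigskip

\centerline{\bf Une preuve directe de la contr\^olabilit\'e en temps grand}
\centerline{\bf de syst\`emes hyperboliques en cascade par un seul contr\^ole}

\bigskip

{\bf R\'esum\'e} -- Nous donnons une preuve courte du th\'eor\`eme d'Alabau-Boussouira sur la contr\^olabilit\'e exacte en temps grand, par un seul contr\^ole admissible, de deux \'equations des ondes abstraites en cascade. Le couplage est born\'e et positif, et l'\'equation libre est suppos\'ee observable \`a travers le contr\^ole et \`a travers le couplage. Les espaces des deux composantes, intervertis dans l'\'enonc\'e initial, sont r\'etablis. L'argument s'\'etend aux cascades bidiagonales de $N$ \'equations dont les couplages sont de plus assez r\'eguliers.

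\bigskip

\centerline{\bf A direct proof of the large time controllability}
\centerline{\bf of hyperbolic cascade systems by a single control}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract} -- We give a short proof of Alabau-Boussouira's theorem on the exact controllability in large time, by one admissible control, of two abstract wave equations in cascade. The coupling is bounded and nonnegative, and the free equation is assumed to be observable through the control and through the coupling. The spaces of the two components, which are interchanged in the original statement, are corrected. The argument extends to bi-diagonal cascades of $N$ equations whose couplings are moreover sufficiently regular.

\bigskip

{\bf Version fran\c caise abr\'eg\'ee.}

\medskip

Le th\'eor\`eme annonc\'e dans \cite{note} pour le syst\`eme \eqref{sys} est d\'emontr\'e dans \cite{mcss} par des estimations d'\'energie \`a deux niveaux sur le syst\`eme adjoint. Sous les hypoth\`eses $(A1)$--$(A4)$ ci-dessous, nous construisons directement le contr\^ole. La composante contr\^ol\'ee est amen\'ee du repos \`a une onde libre, suit cette onde, puis est ramen\'ee au repos. La phase libre agit sur l'autre composante par une forme bilin\'eaire dont la coercivit\'e cro\^it lin\'eairement avec le temps, tandis que l'effet des deux autres phases reste born\'e. Le lemme de Lax--Milgram donne alors le Th\'eor\`eme~\ref{main}, sans fournir le temps minimal. Le Th\'eor\`eme~\ref{thN}, pour $N$ \'equations, s'obtient par r\'ecurrence sous une hypoth\`ese de r\'egularit\'e des couplages.

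\section{Introduction}

When a control acts on only one equation of a system, the other components have to be steered through the coupling. This is delicate when the control and the coupling are localized in disjoint regions. A model case, which arises in the construction of insensitizing controls, is the cascade
\begin{equation}\label{wave}
\begin{cases}
y_{1,tt}-\Delta y_1+c\,y_2=0 & \mbox{in }\Omega\times(0,T),\\
y_{2,tt}-\Delta y_2=\mathbf 1_\omega v & \mbox{in }\Omega\times(0,T),\\
y_1=y_2=0 & \mbox{on }\partial\Omega\times(0,T),
\end{cases}
\end{equation}
where $\Omega\subset\mathbb R^d$ is smooth and bounded, and $c\ge0$ may vanish on $\omega$.

D\'ager \cite{dager} treated the one-dimensional problem, and Rosier and de Teresa \cite{rdt} treated abstract conservative cascades with a time-periodic free group. On compact manifolds without boundary, Dehman, Le Rousseau and L\'eautaud \cite{dll} found the minimal control time by microlocal analysis; see Cui, Laurent and Wang \cite{clw} for more general couplings in that setting.

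The abstract theorem without periodicity, for bounded or unbounded control operators, is due to Alabau-Boussouira. It is stated in \cite[Theorem 2.1]{note}, proved in \cite{mcss}, and extended to $N$ equations in \cite{ade}. These are the only proofs known to us in this generality. They rest on the two-level energy method of \cite{sicon,al}. In \cite{mcss}, one starts from an observability inequality with a source term and with constants uniform in time, taken from \cite{al}. A chain of six estimates (Lemmas 2.14 to 2.19, counting Corollary 2.15) then compares two energies of the adjoint system, at the endpoints and on average. Finally the Hilbert Uniqueness Method is applied to the coupled system.

In this Note we construct the control directly. We bring $y_2$ from rest to a free wave $z$, let it follow $z$ for a long time, and bring it back to rest. The effect of the free phase on $y_1$ is a bilinear form whose coercivity grows linearly with $T$, while the effect of the two other phases stays bounded. The Lax--Milgram lemma then selects $z$. The proof thus contains a single estimate, \eqref{coer}. It uses neither the adjoint of the coupled system nor any observability inequality with a source term.

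Two ingredients are shared with \cite{mcss}: testing the coupling term against a free wave, and the linear growth in $T$ of the resulting integral (Lemma 2.14 and Corollary 2.12 there). Both are proved below. Our three phases mirror the condition of \cite{dll} that rays visit the control region, the coupling region, and the control region again. Leaving rest in order to come back to it is also reminiscent of Coron's return method \cite{coron}.

\medskip

We now fix the framework. Let $H$ and $G$ be real Hilbert spaces (for complex spaces, take real parts of the scalar products), and write $|\cdot|$ and $\langle\,,\rangle$ for the norm and scalar product of $H$. We study
\begin{equation}\label{sys}
\begin{cases}
y_1''+Ay_1+C^*y_2=0,\\
y_2''+Ay_2=Bv,
\end{cases}
\qquad Y_i=(y_i,y_i'),\quad Y=(Y_1,Y_2),
\end{equation}
where $C\in\LL(H)$, $v\in L^2((0,T);G)$ and
\[
(A1)\qquad A=A^*,\qquad \exists\,\lambda>0,\quad \langle Au,u\rangle\ge\lambda|u|^2\quad\forall\,u\in D(A).
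\]
For $k\ge0$ let $H_k=D(A^{k/2})$, and let $H_{-k}$ be its dual with pivot $H$. For $k\in\mathbb Z$ we set
\[
E_k=H_k\times H_{k-1},\qquad \|(a,b)\|_k^2=|A^{k/2}a|^2+|A^{(k-1)/2}b|^2 .
\]
The operator $J(a,b)=(b,-Aa)$ is an isometry of $E_{k+1}$ onto $E_k$. It generates a group $S(t)$ of isometries of each $E_k$. The \emph{free wave} with data $W$ is the function $w$ given by $(w,w')(t)=S(t)W$. Its derivative $w'$ is the free wave with data $JW$. Solutions $P=(p,p')$ of $p''+Ap=f$ are defined by Duhamel's formula
\begin{equation}\label{duh}
P(t)=S(t)P(0)+\int_0^tS(t-s)(0,f(s))\,ds ,
\end{equation}
and \eqref{sys} is solved by applying it first to $y_2$ and then to $y_1$.

An index $j$ distinguishes the two kinds of control operators:
\[
\mbox{(i)}\quad B\in\LL(G,H),\quad j=1;\qquad\qquad \mbox{(ii)}\quad B\in\LL(G,H_{-2}),\quad j=0 .
\]
The observation of a free wave is $B^*w^{(j)}$, that is $B^*w'$ in case (i) and $B^*w$ in case (ii). We assume that it is admissible:
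\[
(A2)\qquad \forall\,T>0\ \ \exists\,\kappa_0(T),\qquad \int_0^T|B^*w^{(j)}|_G^2\,dt\le\kappa_0(T)\|W\|_1^2\quad\forall\,W\in E_2 .
\]

\section{Main result for 2-coupled cascade systems}

The remaining hypotheses involve an operator $\Pi\in\LL(H)$. Free waves are observable through $B^*$ and through $\Pi$: there are $T_1,T_2>0$ and positive constants $\kappa_1(T),\kappa_2(T)$ such that
\[
(A3)\quad
\begin{cases}
\int_0^T|B^*w^{(j)}|_G^2\,dt\ge\kappa_1(T)\|W\|_1^2 & \forall\,T>T_1,\ \forall\,W\in E_2,\\[1mm]
\int_0^T|\Pi w'|^2\,dt\ge\kappa_2(T)\|W\|_1^2 & \forall\,T>T_2,\ \forall\,W\in E_1 .
\end{cases}
\]
The coupling is partially coercive:
\[
(A4)\qquad \exists\,\alpha>0,\qquad \langle Cu,u\rangle\ge\alpha|\Pi u|^2\quad\forall\,u\in H .
\]

\begin{theorem}\label{main}
Assume $(A1)$--$(A4)$ and set $X=E_{j+1}\times E_j$. Thus $Y\in X$ means that $(y_1,y_2,y_1',y_2')$ belongs to
\[
H_2\times H_1\times H_1\times H_0\ \mbox{ in case {\rm(i)}},\qquad
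H_1\times H_0\times H_0\times H_{-1}\ \mbox{ in case {\rm(ii)}}.
\]
For $Y(0)\in X$ and $v\in L^2((0,T);G)$, the solution of \eqref{sys} belongs to $\CC([0,T];X)$. Moreover, there is $T^\star\ge\max(T_1,T_2)$ such that, for every $T>T^\star$, any state of $X$ can be driven at time $T$ to any state of $X$, in particular to $0$, by a control $v\in L^2((0,T);G)$.
\end{theorem}

As an application, consider \eqref{wave} with $c\in L^\infty(\Omega)$, $c\ge0$, and $c\ge\alpha>0$ on an open set $O$. Take $A=-\Delta$ with Dirichlet conditions, $C=c$, $B=\mathbf 1_\omega$ and $\Pi=\mathbf 1_O$. Theorem~\ref{main} applies as soon as the scalar wave equation is observable from $\omega$ and from $O$; see \cite{blr} for the geometric conditions which ensure this. The two sets may be disjoint, and $c$ need not be smooth.

\medskip

\noindent{\bf Remarks.} 1. \emph{The state space.} In \cite[Theorem 2.1]{note} the data are taken in $E_j\times E_{j+1}$, so the two factors of $X$ are interchanged. This is a misprint, and the statement cannot hold in that form when $A$ is unbounded. Indeed, let $Y(0)\in E_j\times E_j$ and let $v$ be any control. The first assertion of Theorem~\ref{main}, applied to the data $(0,Y_2(0))$, gives $Y_1(T)-S(T)Y_1(0)\in E_{j+1}$. Hence $Y(T)=0$ forces $Y_1(0)\in E_{j+1}$, that is $Y(0)\in X$. So Theorem~\ref{main} covers every datum of the printed statement that can be driven to zero. Its order of the spaces is the one dual to the estimates of \cite[Theorem 2.7]{mcss}.

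2. \emph{The hypotheses.} They follow from those of \cite{note}, where the positivity of $A$ is implicit in the use of $A^{1/2}$. Our $(A2)$ is the case without source term of the admissibility assumed there. We do not use the further assumptions $C\in\LL(H_1)\cap\LL(H_2)$ and $|Cu|^2\le\|C\|\langle Cu,u\rangle$ of \cite{note}, nor the compactness of the resolvent assumed in \cite{mcss}. As in those papers, $C$ need not be small or symmetric.

3. \emph{The control.} For any $\tau>T_1$, the proof gives an explicit time \eqref{Tstar} and a control which vanishes on $(\tau,T-\tau)$. We do not claim that this time is minimal. The parabolic and Schr\"odinger applications of \cite{note} are deduced in \cite{mcss} from the hyperbolic theorem by transmutation, and we do not revisit that step.

\section{Proof of the main result}

\subsection*{Classical facts on a single equation}

The material of this subsection is standard \cite{lions,tw}, and we include the proofs for completeness. Let $P$ be given by \eqref{duh}.

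\emph{Differentiation.} Suppose that $P(0)\in E_{k+1}$ and $f\in\CC^1([0,T];H_{k-1})$. Writing the integral as $\int_0^tS(s)(0,f(t-s))\,ds$, we see that $P\in\CC^1([0,T];E_k)$ and that
\begin{equation}\label{diff}
P'=JP+(0,f)\quad\mbox{is a solution with source }f' .
\end{equation}
In particular $P=J^{-1}(P'-(0,f))\in\CC([0,T];E_{k+1})$.

\emph{Green's formula.} The bracket $\{(a,b),(\tilde a,\tilde b)\}=\langle b,\tilde a\rangle-\langle a,\tilde b\rangle$ identifies $E_k$ with the dual of $E_{1-k}$, and $S(t)$ preserves it. So if $P(0)=0$, $f\in L^2((0,T);H_{k-1})$, and $w$ is the free wave with data $W\in E_{1-k}$, then \eqref{duh} gives
\begin{equation}\label{green}
\{P(T),S(T)W\}=\int_0^T\langle f,w\rangle\,dt .
\end{equation}

\begin{lemma}\label{one}
Let $\Phi_tv=\int_0^tS(t-s)(0,Bv(s))\,ds$. The map $v\mapsto(t\mapsto\Phi_tv)$ is bounded from $L^2((0,T);G)$ to $\CC([0,T];E_j)$. For $T>T_1$, the operator $\Phi_T:L^2((0,T);G)\to E_j$ has a bounded linear right inverse.
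\end{lemma}

\begin{proof}
For $W\in E_2$, formula \eqref{green} with $k=-1$ reads $\{\Phi_Tv,S(T)W\}=\int_0^T\langle v,B^*w\rangle_G\,dt$. Apply $(A2)$ and $(A3)$ to the free wave with data $J^{-j}W$, whose $j$-th derivative is $w$. They bound the $L^2$ norm of $B^*w$ from above, and for $T>T_1$ from below, by positive multiples of $\|W\|_{1-j}$. Since $E_2$ is dense in $E_{1-j}$, the upper bound shows that $\Phi_T$ is bounded into $E_j$. The lower bound shows that $\Phi_T^*$ is bounded below, so $\Phi_T^*(\Phi_T\Phi_T^*)^{-1}$ is a right inverse. Finally $\Phi_tv=\Phi_T[v(\cdot+t-T)]$, with $v$ extended by $0$ to negative times. This gives the uniform bound and the continuity in $t$.
\end{proof}

For $Y(0)\in X$, the lemma gives $Y_2\in\CC([0,T];E_j)$, so $C^*y_2\in\CC^j([0,T];H)$. Hence $Y_1\in\CC([0,T];E_{j+1})$, by \eqref{duh} if $j=0$ and by \eqref{diff} if $j=1$. This is the first assertion of Theorem~\ref{main}.

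\subsection*{Construction of the control}

Fix $\tau>T_1$ and $\sigma>T_2$, let $R$ be a bounded right inverse of $\Phi_\tau$, and let $T>2\tau$. By linearity we may assume that $Y(0)=0$. A control supported in $(T-\tau,T)$ can give $Y_2(T)$ any value in $E_j$. By linearity again, it suffices to reach the states $(Q,0)$ with $Q\in E_{j+1}$.

\medskip

\noindent\emph{Step 1: from rest to a free wave and back.} Let $Z\in E_j$, and let $z$ be the free wave with data $Z$. We use the control
\begin{equation}\label{control}
v(t)=
\begin{cases}
\big(RS(\tau)Z\big)(t), & 0<t<\tau,\\
0, & \tau<t<T-\tau,\\
-\big(RS(T)Z\big)(t-T+\tau), & T-\tau<t<T .
\end{cases}
\end{equation}
The solution $Y$ depends linearly on $Z$. We have $Y_2(t)=S(t)Z$ on $[\tau,T-\tau]$, and $Y_2(T)=S(T)Z-S(T)Z=0$. The first and last phases have the fixed length $\tau$, and $S(t)$ is an isometry. Lemma~\ref{one} therefore gives a constant $M$, \emph{independent of $T$}, such that
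\begin{equation}\label{M}
|y_2^{(j)}(t)|\le M\|Z\|_j\qquad\forall\,t\in[0,T].
\end{equation}

\noindent\emph{Step 2: the effect on the first component.} The function $p=y_1^{(j)}$ solves $p''+Ap=-C^*y_2^{(j)}$, with $P(0)=0$ and $P(T)=J^jY_1(T)$. This is trivial for $j=0$. For $j=1$ it follows from \eqref{diff}, because $y_2(0)=y_2(T)=0$.

Let $\tilde z$ be the free wave with data $\tilde Z\in E_j$. Then $\tilde z^{(j)}$ is the free wave with data $J^j\tilde Z\in E_0$, so $|\tilde z^{(j)}|\le\|\tilde Z\|_j$, and \eqref{green} with $k=1$ gives
\begin{equation}\label{form}
a(Z,\tilde Z):=\int_0^T\langle y_2^{(j)},C\tilde z^{(j)}\rangle\,dt=-\{J^jY_1(T),S(T)J^j\tilde Z\}.
\end{equation}
By \eqref{M}, $a$ is a bounded bilinear form on $E_j$.

\medskip

\noindent\emph{Step 3: coercivity.} Take $\tilde Z=Z$. On $[\tau,T-\tau]$ we have $y_2=z$, so by $(A4)$ the integrand in \eqref{form} is at least $\alpha|\Pi z^{(j)}|^2\ge0$. Now $z^{(j)}$ is the derivative of the free wave with data $J^{j-1}Z$, whose $E_1$ norm equals $\|Z\|_j$ at all times. By $(A3)$, each subinterval of length $\sigma$ contributes at least $\gamma\|Z\|_j^2$, where $\gamma=\alpha\kappa_2(\sigma)$. On the first and last phases we use \eqref{M}. This yields
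\begin{equation}\label{coer}
a(Z,Z)\ge\Big(\gamma\Big\lfloor\frac{T-2\tau}{\sigma}\Big\rfloor-2\tau M\|C\|\Big)\|Z\|_j^2 .
\end{equation}
Thus $a$ is coercive whenever
\begin{equation}\label{Tstar}
T>T^\star:=2\tau+\sigma\big(1+2\tau M\|C\|/\gamma\big).
\end{equation}
Given $Q\in E_{j+1}$, the Lax--Milgram lemma provides $Z\in E_j$ such that $a(Z,\tilde Z)=-\{J^jQ,S(T)J^j\tilde Z\}$ for all $\tilde Z\in E_j$. Since $S(T)J^j$ maps $E_j$ onto $E_0$, comparison with \eqref{form} gives $Y_1(T)=Q$. Hence $Y(T)=(Q,0)$, and Theorem~\ref{main} is proved. \qed

\section{Generalization to $N$-coupled cascade systems}

The construction can be iterated. Consider the bi-diagonal system
\begin{equation}\label{sysN}
\begin{cases}
y_k''+Ay_k+C_k^*y_{k+1}=0, & 1\le k\le N-1,\\
y_N''+Ay_N=Bv,
\end{cases}
\end{equation}
with $C_k\in\LL(H)$, and set $m_k=N-k+j$. Its controllability by one control is due to Alabau-Boussouira \cite{ade}, who uses $N$ levels of energy and assumes, among other conditions, that $C_k^*\in\LL(H_l)$ for $0\le l\le N-k$. The mixed systems with several controls studied there are not considered here.

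\begin{theorem}\label{thN}
Assume $(A1)$, $(A2)$ and the first inequality of $(A3)$. Assume that each $C_k$ satisfies $(A4)$ with an operator $\Pi_k$ satisfying the second inequality of $(A3)$, and that $C_k^*\in\LL(H_l)$ for $0\le l\le m_k-2$. Then, for all sufficiently large $T$, system \eqref{sysN} is exactly controllable in $E_{m_1}\times\dots\times E_{m_N}$ by controls in $L^2((0,T);G)$.
\end{theorem}

\begin{proof}
We first check, by descending induction on $k$, two properties of the solutions with data in this space.
\begin{itemize}
\item[(a)] $Y_k\in\CC([0,T];E_{m_k})$ and $y_k^{(i)}\in\CC([0,T];H_{m_k-i})$ for $0\le i\le m_k$, with bounded dependence on $v$ and on $Y_k(0),\dots,Y_N(0)$.
\item[(b)] If $Y_k,\dots,Y_N$ vanish at a time $t$, then $y_k^{(i)}(t)=0$ for $0\le i\le m_k$.
\end{itemize}
For $k=N$ they follow from Lemma~\ref{one}. Suppose that they hold for $k+1$. If $m_k=1$, we conclude by \eqref{duh}. If $m_k\ge2$, then $C_k^*y_{k+1}\in\CC^1([0,T];H_{m_k-2})$, so $Y_k\in\CC([0,T];E_{m_k})$ by \eqref{diff}. The relation
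\[
y_k^{(i)}=-Ay_k^{(i-2)}-C_k^*y_{k+1}^{(i-2)},\qquad 2\le i\le m_k,
\]
then gives (a) and (b) by induction on $i$.

We now argue by induction on $N$, the case $N=1$ being Lemma~\ref{one}. The subsystem for $(y_2,\dots,y_N)$ is exactly controllable in some time $\tau$. Its map from controls to final states, with zero initial data, is bounded and onto, so it has a bounded right inverse $R$. As before, it suffices to reach from rest the states $(Q,0,\dots,0)$ with $Q\in E_{m+1}$, where $m=m_2$.

For $Z\in E_m$, the function $(S(t)Z,0,\dots,0)$ is an uncontrolled solution of the subsystem. Define $v$ by \eqref{control}, with $S(t)Z$ replaced by this function. Then $y_2=z$ on $[\tau,T-\tau]$, and the subsystem is at rest at times $0$ and $T$. By (a), $y_2\in\CC^m([0,T];H)$. Applying (a) on the first and last phases, we obtain $|y_2^{(m)}|\le M\|Z\|_m$ with $M$ independent of $T$. By (b), the derivatives of $y_2$ up to order $m$ vanish at $0$ and $T$. Using \eqref{diff} $m$ times, we find that $p=y_1^{(m)}$ solves $p''+Ap=-C_1^*y_2^{(m)}$, with $P(0)=0$ and $P(T)=J^mY_1(T)$. Formula \eqref{form} and Step 3 now hold word for word, with $m$, $C_1$, $\Pi_1$ in place of $j$, $C$, $\Pi$.
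\end{proof}

\end{document}
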